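# A Three-Term Proof of Twin-Pair Double Robustness under Selection on Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper simplifies the proof of the main identification result of Hoshino, Shinoda, and Otsu (2026b), the twin-pair double robustness of the role-reversed calibrated score. We subtract the unobserved potential outcome from the score before taking any expectation. The difference is a sum of three terms, and each of the model's three moment equations removes one of them. The argument needs no preliminary identification or invariance theorem. It gives marginal and conditional identification, invariance over the solution sets, and double robustness together, without overlap or a finite score variance.

**Keywords:** double robustness; selection on gains; auxiliary measurements; nonunique nuisance functions; mixed bias.

## 1 Introduction

This paper revisits the identification of treatment effects when treatment choice can respond to both potential outcomes. Hoshino, Shinoda, and Otsu (2026b), henceforth HSO, build a score for each arm from two nuisance functions, a selection calibrator and an outcome representer. Each is defined by an observable moment equation that may have many solutions. Their main result, Theorem 3, states that the score has the correct causal mean as soon as either function solves its equation. Their Theorems 1 and 2 lead up to this result, and their Theorem 4 extends identification to conditional effects.

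The existing proofs of results of this kind work in stages. They first identify the target at one latent solution and then carry its value over to the observable solutions. Kallus et al. (2021) use this strategy for negative controls, replacing completeness by the existence of two bridge functions. Li et al. (2023) obtain identification from a nonunique representer in a shadow-variable model, and Bennett et al. (2023) study general functionals of nonunique solutions. A latent anchor is likewise paired with an invariance argument by Hoshino et al. (2026a) for Roy selection and by Yao and Yin (2026) for proximal instrumental variables.

Our proof omits the intermediate stages. It starts from the observation that the score minus the potential outcome factors as a weight error times an outcome residual. This factorization is familiar for the augmented weighting estimator of Robins et al. (1994) under ignorability; see Lunceford and Davidian (2004). Here we split the residual at a representer and the weight at the latent calibrator, which leaves three terms of conditional mean zero. Table 1 compares the arguments.

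**Table 1: Proof structures compared.**

| Proof | Established beforehand | Remaining steps |
|---|---|---|
| HSO, Theorems 3 and 4 | Latent identification, a bias decomposition, invariance | One expansion for each robustness clause; a transformed outcome for conditional effects |
| Yao and Yin (2026), Theorem 3.2, in their model | Observed bridge equations, an adjoint identity | Invariance, then a bias expansion |
| This paper | No auxiliary result | One identity, covering both clauses and conditional effects |

The contribution is the shorter argument. HSO's proof is already elementary, and each of our three terms has a counterpart in it. What we add is that, taken in the right order, these terms sum to the entire error of the score, so the invariance theorem and the bias decomposition behind it are not needed. HSO invoke a moment equation five times to reach their Theorem 3. We invoke each of the three equations once, and show that none can be dropped.

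Section 2 fixes notation, and Section 3 proves the theorem. Section 4, which the proof does not use, applies the same factorization to cross-fitted estimation. Section 5 concludes.

## 2 Model and identification framework

We observe a binary treatment $D$, the outcome $Y=DY_1+(1-D)Y_0$, covariates $X$, and two auxiliary measurements $Q$ and $S$. For known measurable functions $\ell_t$, put $L_t=\ell_t(Y_t,X)$. The targets are $\mu_t=\mathbb E[L_t]$ and $\tau=\mu_1-\mu_0$, together with their versions conditional on $X$. The choice $\ell_t(y,x)=y$ gives average treatment effects, and $\ell_t(y,x)=\min(y,c)$ gives restricted means up to a horizon $c$.

### 2.1 Role reversal in a common notation

The two arms differ only in the positions of $Q$ and $S$. We therefore fix an arm $t$ and use the notation of Table 2.

**Table 2: Notation for the two arms.**

| Arm | Indicator $A$ | Outcome $L$ | Calibrator argument $Z$ | Representer argument $W$ |
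|---|---|---|---|---|
| $t=1$ | $D$ | $L_1$ | $(Y,Q,X)$ | $(S,X)$ |
| $t=0$ | $1-D$ | $L_0$ | $(Y,S,X)$ | $(Q,X)$ |

For real-valued measurable functions $q=q(Z)$ and $b=b(W)$, define the weight $w_q=A(1+q)$. HSO's score is

$$
\Gamma(q,b)=w_q\{\ell_t(Y,X)-b\}+b=w_q(L-b)+b. \tag{1}
$$

The second equality holds because $Y=Y_t$ whenever $A=1$. We write $\Gamma_t$ when the arm matters.

**Assumption 1 (Latent calibration).** *The outcome $L$ is square-integrable, and there is a function $q^\ell(Z)$, with $Aq^\ell$ square-integrable, such that*

$$
\mathbb E[w_{q^\ell}-1\mid Y_1,Y_0,W]=0. \tag{2}
$$

HSO's Assumptions 1 and 2 imply this in both arms. They state the treated equation as

$$
\mathbb E[p\{1+q^\ell(Y_1,Q,X)\}\mid Y_1,Y_0,S,X]=1,\qquad p=\mathbb P(D=1\mid Y_1,Y_0,S,Q,X).
$$

By iterated expectations, $p$ can be replaced by $D$, which gives (2). In the control equation, $1-p$ is replaced by $1-D$ in the same way.

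The observable solution sets are

$$
\mathcal Q=\{q:\ \mathbb E[Aq^2]<\infty,\ \ \mathbb E[w_q-1\mid W]=0\}, \tag{3}
$$

$$
\mathcal B=\{b:\ \mathbb E[b^2]<\infty,\ \ \mathbb E[A(L-b)\mid Z]=0\}. \tag{4}
$$

These are HSO's equations, since $w_q-1=Aq-(1-A)$. Square integrability of solutions is also their convention (their Appendices A.2 and A.4). From their Assumption 3 we use only that $\mathcal B$ is nonempty.

## 3 Identification

Apart from iterated expectations, the proof uses one elementary rule. If $\mathbb E[\xi\mid V]=0$ and $g(V)\xi$ is integrable, then $\mathbb E[g(V)\xi\mid V]=0$.

**Theorem 1 (Identification and twin-pair double robustness).** *Suppose Assumption 1 holds, and let $q(Z)$ and $b(W)$ be measurable functions for which $\Gamma(q,b)$ is integrable. Then*

$$
\mathbb E[\Gamma(q,b)\mid X]=\mathbb E[L\mid X]\quad\text{a.s.},\qquad\text{and hence}\qquad \mathbb E[\Gamma(q,b)]=\mu_t,
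$$

*in each of the following cases:*

*(i) $q\in\mathcal Q$, and $\mathcal B$ is nonempty;*

*(ii) $b\in\mathcal B$;*

*(iii) $q=q^\ell$.*

*If the hypotheses hold in both arms, possibly with different cases, then $\mathbb E[\Gamma_1-\Gamma_0\mid X]=\mathbb E[L_1-L_0\mid X]$ a.s. and $\mathbb E[\Gamma_1-\Gamma_0]=\tau$.*

*Proof.* Let $b^*$ be any element of $\mathcal B$ in case (i), and let $b^*=b$ otherwise. By (1), $\Gamma(q,b)-L=(w_q-1)(L-b)$. Since $w_q-w_{q^\ell}=A(q-q^\ell)$, this reads

$$
\Gamma(q,b)-L=(w_{q^\ell}-1)(L-b^*)\;+\;(q-q^\ell)\,A(L-b^*)\;+\;(w_q-1)(b^*-b). \tag{5}
$$

In each case, two of the three terms are either zero or products of two square-integrable variables. The left side is integrable, so all three terms are.

The first term has mean zero given $(Y_1,Y_0,W)$, by (2). The second has mean zero given $Z$ in cases (i) and (ii), by (4), and is identically zero in case (iii). The third has mean zero given $W$ in case (i), by (3), and is identically zero otherwise.

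All three conditioning vectors contain $X$, so $\mathbb E[\Gamma(q,b)-L\mid X]=0$. Subtracting the two arms gives the last assertion. □

**Remark 1 (Correspondence with HSO).** Cases (i) and (ii) give the two clauses of HSO's Theorem 3. Case (iii) gives their Theorem 1. Taking $(q,b)\in\mathcal Q\times\mathcal B$ gives their Theorem 2, and multiplying the conditional identity by a bounded $h(X)$ gives their Theorem 4. In those three theorems the nuisance functions are square-integrable, so the score is automatically integrable. In their Theorem 3 the score is assumed square-integrable ("score-admissible"), which is more than we require. Overlap is never used.

**Remark 2 (All three equations are needed).** Take the treated arm with $L=Y_1\in\{-1,1\}$ and $b=0$. Let $D$ be a fair coin, and let $X$, $Q$, and $Y_0$ be constant.

First let $Y_1$ be symmetric and independent of $D$, so that (2) holds with $q^\ell=1$. For $q=1+Y$ we have $\mathbb E[\Gamma(q,0)]=1/2$, whereas $\mu_1=0$. If $S$ is constant, then $q\in\mathcal Q$ and only the solvability of (4) fails; this is the example in HSO's Remark 17. If $S=Y_1$, then $S\in\mathcal B$ and only $q\in\mathcal Q$ fails.

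Next let $Y_1$ and $S$ be symmetric signs with correlation $1/2$ given $D=1$. Given $D=0$, let them be independent signs with means $1/2$ and $0$. Then $1\in\mathcal Q$ and $2S\in\mathcal B$, but $\mathbb E[\Gamma(1,0)]=0$ and $\mu_1=1/4$. Thus (2) cannot be dropped either. All three examples satisfy overlap.

When neither nuisance function solves its equation, only the last term of (5) contributes to the bias. This yields HSO's product formula, an instance of the mixed-bias property discussed by Rotnitzky et al. (2021) and Ghassami et al. (2022).

**Corollary 1 (Mixed bias).** *Suppose Assumption 1 holds and $(q^\dagger,b^\dagger)\in\mathcal Q\times\mathcal B$. If $Aq$ and $b$ are square-integrable, then*

$$
\mathbb E[\Gamma(q,b)-L\mid X]=-\mathbb E[A(q-q^\dagger)(b-b^\dagger)\mid X]\quad\text{a.s.}
$$

*In particular, $|\mathbb E[\Gamma(q,b)]-\mu_t|\le\|A(q-q^\dagger)\|_2\,\|A(b-b^\dagger)\|_2$.*

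*Proof.* Identity (5) is algebraic, so it holds with $b^*=b^\dagger$. Its first two terms again have mean zero given $X$. The third equals

$$
(w_{q^\dagger}-1)(b^\dagger-b)-A(q-q^\dagger)(b-b^\dagger),
$$

whose first part has mean zero given $W$, by (3). The bound follows from the Cauchy–Schwarz inequality. □

## 4 Estimation and inference

The factorization also gives the expansion of the cross-fitted estimator, by the usual sample-splitting argument (Chernozhukov et al., 2018). Divide an i.i.d. sample of size $n$ into a fixed number of folds. Evaluate the score on each fold at functions $(\widehat q,\widehat b)$ fitted on the other folds, and let $\widehat\mu_t$ be the average of the $n$ scores. Fix $(q^\dagger,b^\dagger)\in\mathcal Q\times\mathcal B$ and write $\Delta q=\widehat q-q^\dagger$, $\Delta b=\widehat b-b^\dagger$, and $\Gamma^\dagger=\Gamma(q^\dagger,b^\dagger)$. Norms are computed with the training data held fixed.

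**Proposition 1 (Asymptotic linearity).** *Suppose Assumption 1 holds and, for every fold,*

$$
\|A\Delta q\|_2\,\|A\Delta b\|_2=o_p(n^{-1/2}), \tag{6}
$$

$$
\|\Delta q\,A(L-b^\dagger)\|_2+\|(w_{q^\dagger}-1)\Delta b\|_2=o_p(1). \tag{7}
$$

*Then*

$$
\sqrt n(\widehat\mu_t-\mu_t)=n^{-1/2}\sum_{i=1}^n(\Gamma_i^\dagger-\mu_t)+o_p(1).
$$

*If $\Gamma^\dagger$ is square-integrable, the limit law is $N(0,\operatorname{Var}\Gamma^\dagger)$.*

*Proof.* Expanding $(w_{\widehat q}-1)(L-\widehat b)$ gives

$$
\Gamma(\widehat q,\widehat b)-\Gamma^\dagger=\Delta q\,A(L-b^\dagger)-(w_{q^\dagger}-1)\Delta b-A\,\Delta q\,\Delta b.
$$

Sum over one fold, divide by $\sqrt n$, and condition on the training data. The first two sums have mean zero, by (4) and (3), and variance $o_p(1)$, by (7). The third has expected absolute value $o_p(1)$, by (6).

By the Chebyshev and Markov inequalities, the conditional probability that any of these sums exceeds a fixed $\varepsilon>0$ in absolute value is $o_p(1)$. By bounded convergence, the unconditional probability tends to zero. Adding the folds proves the expansion. Theorem 1 gives $\mathbb E[\Gamma^\dagger]=\mu_t$, so the central limit theorem applies. □

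Subtracting the expansions for the two arms gives the corresponding result for $\tau$.

**Remark 3 (The role of condition (7)).** Condition (7) follows from $\|\Delta q\|_2+\|\Delta b\|_2=o_p(1)$ when $\mathbb E[A(L-b^\dagger)^2\mid Z]$ and $\mathbb E[(w_{q^\dagger}-1)^2\mid W]$ are bounded. HSO's Theorem 5 states the expansion under consistency and the product rate alone, but some further condition is necessary.

To see this, let $X$ be uniform on $(0,1)$, $D$ a fair coin, and $\xi$ a symmetric sign, all independent. Set $Y_1=Y_0=Q=0$, $S=\xi X^{-1/4}$, and $\ell_t(y,x)=y$. HSO's Assumptions 1–3 hold with both calibrators equal to $1$, $b_1^\dagger=S$, and $b_0^\dagger=0$, and both scores are square-integrable. Take every estimate to be exact except

$$
\widehat q_1=1+\sqrt n\,X^{1/4}\mathbf 1\{X\le 1/n\}.
$$

Then $\|\Delta q\|_2^2=\tfrac23n^{-1/2}\to0$, and the product of the errors is zero. The remainder in the treated expansion is nevertheless $-\sum_iD_i\xi_i\mathbf 1\{X_i\le1/n\}$. It has absolute value one whenever exactly one summand is nonzero, an event whose probability tends to $\tfrac12e^{-1/2}$. The example does not affect any of the identification results.

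## 5 Conclusion

This paper derived twin-pair double robustness from the single identity (5). The latent calibration equation, the representation equation, and the observed calibration equation each remove one term. Invariance over the solution sets is then a special case of the theorem, and conditional identification requires no further argument because every conditioning vector contains $X$.
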